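# A short convergence proof for the smooth penalty approach to elliptic MPECs

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Hintermüller and Kopacka on the optimal control of the obstacle problem states that stationary points of smooth penalized problems converge, along a subsequence, to an $\mathcal E$-almost C-stationary point. A short, self-contained proof is given. It applies to $L^2$-bounded controls and to a class of convex penalties containing the three original ones under the original parameter rules. As in the original result, states and controls converge strongly, while adjoint states and their multipliers converge weakly. After three energy estimates, one test function and one application of the Cauchy–Schwarz inequality yield the complementarity relations. No convergence or regularity theory for variational inequalities, Egorov argument or capacity theory is needed.

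**Keywords** Optimal control · Obstacle problem · MPEC · Penalty method · C-stationarity

## 1 Introduction and problem formulation

We consider penalty approximations of the control problem $(\mathcal P)$:

$$
\begin{aligned}
\min\quad & \tfrac12\|y-y_d\|^2+\tfrac{\nu}{2}\|u\|^2\quad\text{over } y\in V,\ u\in U_{ad}\\
\text{s.t.}\quad & y\in K,\qquad \langle \mathcal Ay-u-f,\,v-y\rangle\ge 0\quad\forall v\in K.
\end{aligned}
$$

Here $\Omega\subset\mathbb R^n$ is open and bounded, $V=H_0^1(\Omega)$ and $K=\{v\in V: v\ge0\text{ a.e.}\}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the pairing of $V^*$ and $V$. The norm on $V$ is $\|v\|_V=\|\nabla v\|$. The data are $y_d,f\in L^2(\Omega)$, $\nu>0$ and a nonempty closed convex set $U_{ad}\subset L^2(\Omega)$. The model case is

$$
U_{ad}=\{v\in L^2(\Omega): u_a\le v\le u_b\ \text{a.e.}\},\qquad u_a,u_b\in L^2(\Omega). \tag{1.1}
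$$

The operator $\mathcal A:V\to V^*$ is given by

$$
\langle\mathcal Av,w\rangle=\int_\Omega\sum_{i,j}a_{ij}\,\partial_jv\,\partial_iw\,dx+\int_\Omega\Big(\sum_i b_i\,\partial_iv+cv\Big)w\,dx .
$$

Its coefficients belong to $L^\infty(\Omega)$, and $\langle\mathcal Av,v\rangle\ge C_C\|v\|_V^2$ for some $C_C>0$.

Problem $(\mathcal P)$ is a mathematical program with equilibrium constraints (MPEC). Its optimality conditions have long been derived by penalization; see [4, 10] and, for control constraints and convergence rates, [11]. Hintermüller and Kopacka [8, Theorem 3.4] showed that stationarity of the approximations suffices for the passage to the limit. Their proof rests on a convergence theorem for the penalized variational inequality, $H^2$-regularity for the obstacle problem, a lemma on the positive part and Egorov's theorem. Its longest step shows that the adjoint state vanishes on the strongly active set. That step is carried out separately for each regularization, after splitting $\Omega$ according to the branches of the penalty.

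The most streamlined treatment of this step known to us is due to Alphonse and Wachsmuth [3, Proposition 3.3]. They handle a class of convex penalties at once, using the tangent inequality in the smoothing region and a separate estimate in the affine region. The argument is preceded by a convergence theorem for the states and rates for the constraint violation. It requires the width of the smoothing region to be at most of the order of the penalty parameter, which excludes the fixed smoothing parameter allowed in [8]. Capacity theory leads to finer descriptions of the limit in [2, 3] and, for random data, in [1]. We do not aim at these refinements or at rates.

Our proof is shorter for three reasons.

- We first bound the penalty term in $L^2(\Omega)$. Strong convergence of the states then follows by inverting $\mathcal A$, and the limiting slack variable automatically lies in $L^2(\Omega)$.
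- A single test function gives all conditions on the inactive set.
- We use the tangent inequality on all of $\Omega$, but only on the square root of the penalty term. The other square root is paired with the constraint violation. This removes the splitting of $\Omega$, the rates and the distinction between regularizations.

The ingredients have precedents. Testing the equation with its own penalty term is classical in regularity theory; see [5, 9] and compare [3, Remark 2.13]. The tangent inequality is [3, Lemma 3.2]. The weighted bound on the adjoint state, its use in a Cauchy–Schwarz estimate, and our arguments for the control and for the sign condition come from [8]. Our test function is a variant of the positive part of the state used there. To our recollection, test functions dominated by the state also appear in [2]. What we add is the arrangement described above, and no result of these papers is assumed.

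Section 2 describes the penalties and lists the textbook facts that we use. Section 3 contains the theorem and its proof.

## 2 Penalization of the variational inequality

We replace the variational inequality by the equations $\mathcal Ay-\beta_k(y)=u+f$, $k\in\mathbb N$, with penalties of the following kind.

**Assumption 2.1** There are numbers $\delta_k\ge0$ with $\delta_k\to0$ such that

(i) each $\beta_k\in C^1(\mathbb R)$ is convex, has a bounded derivative and vanishes on $[\delta_k,\infty)$;

(ii) $\{\beta_k(0)\}$ is bounded, and $\beta_k(r)\to\infty$ for every $r<0$.

By (i), we have $\beta_k\ge0$ and $\beta_k'\le0$ on $\mathbb R$, and $\beta_k'=0$ on $[\delta_k,\infty)$.

The penalties of [8] are

$$
\beta_k(r)=\frac1{\alpha_k}\,{\max}_{\varepsilon_k}(0,-r),\qquad {\max}_\varepsilon(0,r)=\varepsilon\, m(r/\varepsilon), \tag{2.1}
$$

with $\alpha_k,\varepsilon_k>0$. Here $m$ is the global $C^1$-, the global $C^2$- or the local regularization of $\max(0,\cdot)$, that is,

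$$
m^g(t)=\begin{cases}0,&t\le0,\\ \frac{t^2}2,&0<t<1,\\ t-\frac12,&t\ge1,\end{cases}\qquad
m^G(t)=\begin{cases}0,&t\le0,\\ t^3-\frac{t^4}2,&0<t<1,\\ t-\frac12,&t\ge1,\end{cases}\qquad
m^l(t)=\begin{cases}0,&t\le-1,\\ \frac{(t+1)^2}4,&|t|<1,\\ t,&t\ge1.\end{cases}
$$

**Lemma 2.2** *Let $\alpha_k\to0$. Suppose that $\{\varepsilon_k\}$ is bounded if $m\in\{m^g,m^G\}$, and that $\{\varepsilon_k/\alpha_k\}$ is bounded if $m=m^l$. Then the penalties (2.1) satisfy Assumption 2.1.*

*Proof* Each $m'$ is continuous and nondecreasing with values in $[0,1]$. For $m^g$ and $m^G$ take $\delta_k=0$, so that $\beta_k(0)=0$. For $m^l$ take $\delta_k=\varepsilon_k$, and note that $\beta_k(0)=\varepsilon_k/(4\alpha_k)$. In all cases $\{\varepsilon_k\}$ is bounded and $m(t)\ge\frac t2\min(1,t)^2$ for $t>0$. Hence $\beta_k(-\eta)\ge\frac{\eta}{2\alpha_k}\min(1,\eta/\varepsilon_k)^2\to\infty$ for $\eta>0$. $\square$

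Besides elementary Hilbert space theory, the proof uses three standard facts.

(a) The embeddings $V\hookrightarrow L^2(\Omega)\hookrightarrow V^*$ are compact (Rellich), and $\mathcal A$ has a bounded inverse (Lax–Milgram).

(b) Let $\theta:\mathbb R\to\mathbb R$ be Lipschitz, $C^1$ except at finitely many corners, and satisfy $\theta(0)=0$. For $v\in V$ we have $\theta(v)\in V$ and $\nabla\theta(v)=\theta'(v)\nabla v$, where the right side is read as zero wherever $v$ takes a corner value. See [6, Sect. 7.4] and [9, Chap. II].

(c) The matrix $(a_{ij})$ is positive semidefinite a.e. To see this, let $\varphi\in C_c^\infty(\Omega)$ and $\zeta\in\mathbb R^n$. Adding the coercivity inequalities for $\varphi\cos(t\zeta\cdot x)$ and $\varphi\sin(t\zeta\cdot x)$ gives $\langle\mathcal A\varphi,\varphi\rangle+t^2\int_\Omega\varphi^2\sum a_{ij}\zeta_i\zeta_j\,dx\ge0$. Now let $t\to\infty$.

## 3 The optimal control problem

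We recall the stationarity concept of [8, Definition 3.2].

**Definition 3.1** A pair $(y,u)\in V\times L^2(\Omega)$ is *$\mathcal E$-almost C-stationary* for $(\mathcal P)$ if there are $\xi\in L^2(\Omega)$, $p\in V$ and $\lambda\in V^*$ with

$$y-\lambda+\mathcal A^*p=y_d, \tag{3.1a}$$

$$\mathcal Ay-\xi=u+f, \tag{3.1b}$$

$$u\in U_{ad},\qquad(\nu u-p,v-u)\ge0\quad\forall v\in U_{ad}, \tag{3.1c}$$

$$\xi\ge0,\qquad y\ge0,\qquad(\xi,y)=0, \tag{3.1d}$$

$$p=0\quad\text{a.e. in }\{\xi>0\}, \tag{3.1e}$$

$$\langle\lambda,p\rangle\le0,\qquad\langle\lambda,y\rangle=0, \tag{3.1f}$$

and if, for each $\tau>0$, there is a set $E_\tau\subset\{y>0\}$ with $\operatorname{meas}(\{y>0\}\setminus E_\tau)\le\tau$ such that

$$\langle\lambda,\phi\rangle=0\quad\text{for all }\phi\in V\text{ with }\phi=0\text{ a.e. in }\Omega\setminus E_\tau. \tag{3.2}$$

A *stationary point* of the $k$-th penalized problem, together with its adjoint state, is a solution $(y_k,u_k,p_k)\in V\times L^2(\Omega)\times V$ of

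$$y_k-\lambda_k+\mathcal A^*p_k=y_d,\qquad\lambda_k:=\beta_k'(y_k)\,p_k, \tag{3.3a}$$

$$\mathcal Ay_k-\xi_k=u_k+f,\qquad\xi_k:=\beta_k(y_k), \tag{3.3b}$$

$$u_k\in U_{ad},\qquad(\nu u_k-p_k,v-u_k)\ge0\quad\forall v\in U_{ad}. \tag{3.3c}$$

For the penalties (2.1), this is system (3.6) of [8].

**Theorem 3.2** *Let Assumption 2.1 hold and let $(y_k,u_k,p_k)$ solve (3.3). Suppose that $\{u_k\}$ is bounded in $L^2(\Omega)$, which is automatic in the case (1.1). Then there is $(y,u,\xi,p,\lambda)\in V\times L^2(\Omega)\times L^2(\Omega)\times V\times V^*$ such that, along a subsequence,*

$$
y_k\to y\ \text{in }V,\qquad u_k\to u\ \text{in }L^2(\Omega),\qquad \xi_k\to\xi\ \text{in }V^*,\qquad p_k\rightharpoonup p\ \text{in }V,\qquad\lambda_k\rightharpoonup\lambda\ \text{in }V^*,
$$

*and $(y,u)$ is $\mathcal E$-almost C-stationary with multipliers $\xi,p,\lambda$. Moreover, (3.2) holds for every level set $\{y>\eta\}$, $\eta>0$, in place of $E_\tau$.*

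By Lemma 2.2, this contains [8, Theorem 3.4] and its extensions to $m^G$ and to infinite control bounds in [8, Remark 3.5]. The convergence of $p_k$ and $\lambda_k$ is weak in [8] as well; see part (i) of the proof there and the first paragraph of Sect. 4. The restrictions made in [8] on the dimension, the boundary and the smoothness of the coefficients are not needed.

*Proof* Constants $C$ do not depend on $k$.

(i) *Bounds.* Set $w_k=\xi_k-\beta_k(0)$ and $g_k=u_k+f+\beta_k(0)$. Then $\mathcal Ay_k=w_k+g_k$, and $\{g_k\}$ is bounded in $L^2(\Omega)$. Since $\beta_k$ is nonincreasing, $w_ky_k\le0$. Testing with $y_k$ gives $C_C\|y_k\|_V^2\le(g_k,y_k)$, so $\{y_k\}$ is bounded in $V$.

By (b), $w_k\in V$ and $\nabla w_k=\beta_k'(y_k)\nabla y_k$. By (c), the second order part of $\langle\mathcal Ay_k,w_k\rangle$ is therefore nonpositive. Testing with $w_k$ gives

$$\|w_k\|^2=\langle\mathcal Ay_k,w_k\rangle-(g_k,w_k)\le\big(C\|y_k\|_V+\|g_k\|\big)\|w_k\|,$$

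so $\{\xi_k\}$ is bounded in $L^2(\Omega)$. Testing (3.3a) with $p_k$ gives

$$C_C\|p_k\|_V^2+\int_\Omega|\beta_k'(y_k)|\,p_k^2\,dx\le(y_d-y_k,p_k)\le C\|p_k\|_V, \tag{3.4}$$

so both terms on the left are bounded.

(ii) *Convergence and signs.* Pass to a subsequence with $\xi_k\rightharpoonup\xi$ in $L^2(\Omega)$ and $p_k\rightharpoonup p$ in $V$. By (a), $\xi_k\to\xi$ in $V^*$ and $p_k\to p$ in $L^2(\Omega)$. Condition (3.3c) says that $u_k=P(p_k/\nu)$, where $P$ is the nonexpansive $L^2$-projection onto $U_{ad}$. Consequently,

$$
\begin{aligned}
u_k&\to u:=P(p/\nu)&&\text{in }L^2(\Omega),\\
y_k&\to y:=\mathcal A^{-1}(\xi+u+f)&&\text{in }V,\\
\lambda_k&\rightharpoonup\lambda:=y+\mathcal A^*p-y_d&&\text{in }V^*,
\end{aligned}
$$

and (3.1a)–(3.1c) hold.

From $\xi_k\ge0$ we obtain $\xi\ge0$. For $\eta>0$ we have $\beta_k(-\eta)\operatorname{meas}\{y_k\le-\eta\}\le\int_\Omega\xi_k\,dx\le C$. Hence $\operatorname{meas}\{y_k\le-\eta\}\to0$, and so $y\ge0$. Finally, the nonnegative quadratic form $v\mapsto\langle\mathcal A^*v,v\rangle$ is weakly lower semicontinuous, which gives

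$$\langle\lambda,p\rangle=\langle\mathcal A^*p,p\rangle+(y-y_d,p)\le\liminf_{k\to\infty}\langle\lambda_k,p_k\rangle\le0.$$

(iii) *The inactive set.* Let $\phi\in V$ with $0\le\phi\le y$, and set

$$\phi_k=(\phi+y_k-y-\delta_k)^+,\qquad\text{where } r^+=\max(0,r).$$

Then $\phi_k\to\phi$ in $L^2(\Omega)$. By (b), $\phi_k\in V$ and $\|\phi_k\|_V\le\|\phi+y_k-y\|_V\to\|\phi\|_V$. Thus $\phi_k\rightharpoonup\phi$ in $V$, and the bound on the norms makes the convergence strong. Wherever $\phi_k>0$ we have $y_k>\delta_k$, and hence $\xi_k=\lambda_k=0$. Passing to the limit in $(\xi_k,\phi_k)=\langle\lambda_k,\phi_k\rangle=0$ yields

$$(\xi,\phi)=\langle\lambda,\phi\rangle=0\quad\text{for all }\phi\in V\text{ with }0\le\phi\le y. \tag{3.5}$$

The choice $\phi=y$ completes (3.1d) and (3.1f).

Now let $\phi\in V$ vanish a.e. outside $\{y>\eta\}$. Treating its positive and negative parts separately, we may assume $\phi\ge0$. For $N>0$, (3.5) applies to $\frac\eta N\min(\phi,N)$. Since $\min(\phi,N)\to\phi$ in $V$ as $N\to\infty$, we get $\langle\lambda,\phi\rangle=0$. As $\operatorname{meas}\{0<y\le\eta\}\to0$ for $\eta\downarrow0$, this proves (3.2) with $E_\tau=\{y>\eta\}$ and $\eta$ sufficiently small.

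(iv) *The strongly active set.* Set $d_k=(\delta_k-y_k)^+$. Since $y\ge0$, we have $d_k\to0$ in $L^2(\Omega)$. Convexity gives $0=\beta_k(\delta_k)\ge\beta_k(y_k)+\beta_k'(y_k)(\delta_k-y_k)$, so $\xi_k\le|\beta_k'(y_k)|\,d_k$. Applying this to one factor of $\xi_k=\xi_k^{1/2}\xi_k^{1/2}$, and then using the Cauchy–Schwarz inequality and (3.4), we obtain

$$(\xi_k,|p_k|)^2\le(\xi_k,d_k)\int_\Omega|\beta_k'(y_k)|\,p_k^2\,dx\le C\|d_k\|\to0.$$

The left side tends to $(\xi,|p|)^2$, because $\xi_k\rightharpoonup\xi$ and $|p_k|\to|p|$ in $L^2(\Omega)$. Hence $\xi|p|=0$ a.e., which is (3.1e). $\square$

*Remark 3.3* The last assertion of Theorem 3.2 matters, because (3.2) with a free choice of $E_\tau$ holds for every $\lambda\in V^*$. Indeed, choose an open dense set $O\subset\mathbb R$ of such small measure that $G=\{x\in\Omega:x_1\in O\}$ has measure at most $\tau$, and put $E_\tau=\{y>0\}\setminus G$. Any $\phi\in V$, extended by zero, has a representative that is continuous on almost every line parallel to the $x_1$-axis. If $\phi=0$ a.e. in $G$, this representative vanishes on a dense subset of almost every such line, so $\phi=0$.

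The proof above does not use this observation, and we claim no priority for it. A systematic comparison of stationarity systems for $(\mathcal P)$ is given in [7].
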